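# Minimax Rates for Infinite-Dimensional Generative Diffusions with an Inexact Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a measure on a Hilbert space can be sampled from a denoiser whose squared loss is within $\varepsilon^2$ of optimal at every noise level. For data in a compact convex set $K$, the answer in $1$-Wasserstein distance is the minimax risk of estimating a point of $K$ in white noise of level $\varepsilon$. No noising process, Gaussian or otherwise, improves on this by more than a universal constant. White noise attains it up to one logarithm, and up to a constant on Sobolev balls, with no Lipschitz assumption on the score. In contrast, every Ornstein–Uhlenbeck model with trace-class noise is polynomially suboptimal on Sobolev balls, and we find the exact exponent for every power-law covariance.

## 1. Introduction

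A generative diffusion model corrupts data by a noising process, trains a network to undo the corruption, and samples by calling that network repeatedly (Ho et al., 2020; Song et al., 2021). For images, physical fields and other discretised functions, one wants guarantees that survive as the resolution grows.

This has led to models posed directly on a Hilbert space $H$ (Kerrigan et al., 2023; Pidstrigach et al., 2024; Hagemann et al., 2025; Lim et al., 2025). Most of them replace white noise by noise with a trace-class covariance.

Their theory lags behind the finite-dimensional one. In $\mathbb R^d$, an $L^2$-accurate score suffices for sampling (Chen et al., 2023; Benton et al., 2024). The Wasserstein bounds available on $H$ also require a Lipschitz score (Pidstrigach et al., 2024; Hagemann et al., 2025; Pieper-Sethmacher & Paulin, 2026). They grow exponentially with the Lipschitz constant, which the training loss does not control.

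To the best of our knowledge, two basic questions have remained open. *What does a small denoising loss alone guarantee on $H$? And which noising process gives the best guarantee?* The second question covers both the choice of covariance and the use of non-Gaussian corruptions (Bansal et al., 2023). This work answers both in the minimax sense.

### 1.1. Challenges and Approach

The usual analysis compares the true and learned processes in Kullback–Leibler divergence. With white noise, their total variation distance at signal-to-noise ratio $t$ is at most of order $\varepsilon\sqrt t$. Multiplying by the diameter of the data and stopping early gives the rate $\varepsilon^{2s/(4s+1)}$ on a Sobolev ball of smoothness $s$.

This is wasteful, since an error made late should only move a sample within the remaining posterior uncertainty. However, a learned denoiser is arbitrary away from its training distribution, so nothing enforces this. We enforce it by *clipping* the successive changes of the denoiser at their own quantiles. This yields the optimal rate $\varepsilon^{2s/(2s+1)}$.

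For a lower bound, we need two distant measures that share an accurate denoiser at all noise levels, without knowing anything about the noise. We build them from independent random codebooks. While no single codeword stands out in the posterior, the two denoisers nearly agree. Once one dominates, the observation reveals which measure it came from. A conflict arises only in between, and spreading the codeword weights over $L$ dyadic scales reduces its cost by a factor $L$, for every channel.

Trace-class noise has an additional weakness. It exposes high-frequency components that are too small to affect the loss, and these can select between two different behaviours of the denoiser.

### 1.2. Contribution

We give a sampler with a dimension-free Wasserstein guarantee for every target with finite second moment (Theorem 3.2). We prove a lower bound against all samplers and all noising processes (Theorem 4.2). Together, these identify sampling from an $\varepsilon$-accurate denoiser with estimation in white noise of level $\varepsilon$ (Corollary 4.3). We then quantify the cost of coloured noise (Theorems 5.2 and 5.3), and show that an $H$-valued noising process with unbounded drift avoids it (Proposition 5.4).

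## 2. Setup

Let $H=\ell^2$ with standard basis $(e_j)$, and let $X\sim\mu$ have a finite second moment. Throughout, $\xi$ is a sequence of independent standard Gaussians.

A *noising process* is a family $\mathcal Q=(Q_t)_{t>0}$ of Markov kernels from $H$ into measurable spaces such that, for $t'<t$, the kernel $Q_{t'}$ is $Q_t$ followed by another Markov kernel. Larger $t$ thus means less noise. Every Markov forward process, read backwards in time, is of this form. For $Y_t\sim Q_t(X,\cdot)$, put
$$m_t=\mathbb E[X\mid Y_t],\qquad \rho_\mu(t)^2=\mathbb E\|X-m_t\|^2 .$$
The function $\rho_\mu$ is non-increasing.

**Definition 2.1.** A *denoiser* is a family $\hat m=(\hat m_t)_{t>0}$ of measurable maps from observations to $H$. It is *$\varepsilon$-accurate* for $\mu$ if, for all $t>0$,
$$\mathbb E\|\hat m_t(Y_t)-m_t\|^2=\mathbb E\|\hat m_t(Y_t)-X\|^2-\rho_\mu(t)^2\le\varepsilon^2 .$$

A *sampler* is any map $\mathcal S$ from denoisers to probability measures on $H$. For $K\subset H$, define
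$$\mathcal E_{\mathcal Q}(K,\varepsilon)=\inf_{\mathcal S}\,\sup\big\{W_1(\mathcal S(\hat m),\mu):\ \mu(K)=1,\ \hat m\text{ is }\varepsilon\text{-accurate for }\mu\big\}.$$
We compare this with the minimax risk in the Gaussian sequence model,
$$\mathcal R(K,\sigma)^2=\inf_{\hat x}\,\sup_{x\in K}\mathbb E\|\hat x(x+\sigma\xi)-x\|^2 .$$

*Remark 2.2.* For Gaussian noise, the score is an affine function of $m_t$. We measure the error of the denoiser because this makes sense for every noising process and does not depend on how time is parametrised. Our lower bounds also hold when the loss is averaged against any probability distribution on $t$, since that hypothesis is weaker.

## 3. Sampling via Clipped Increments

This section treats Gaussian noising processes of the form
$$Y_{t,j}=\lambda_j(t)X_j+B_j(\lambda_j(t)),\qquad j\ge1. \tag{1}$$
Here the $B_j$ are independent Brownian motions, and the precisions $\lambda_j$ are non-decreasing with $\lambda_j(0)=0$. *White noise* is the case $\lambda_j(t)=t$. The observations are sequences and need not lie in $H$. Given $Y_t$, the earlier path consists of Brownian bridges independent of $X$. Hence (1) is a noising process and $(m_t)$ is a martingale.

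**Assumption 3.1.** The measure $\mu$ is carried by a closed convex set $K\ni0$, and $\mathbb E\|X\|^2\le M^2$ with $M\ge\varepsilon$. There are weights $w_j$ and a number $\omega>0$ such that $\lambda_j$ is $w_j$-Lipschitz and
$$\sum_j w_jx_j^2\le\omega^2\qquad\text{for all }x\in K-K\text{ with }\|x\|\le\varepsilon .$$

Replace $\hat m_t$ by its projection onto $K$, which does not increase its error, and set $\hat m_0=0$. Let
$$n=1+\lceil2\log_2(M/\varepsilon)\rceil,\qquad a_k=2^{(k-n)/2},\qquad \tau_k=\frac{a_k^2}{2\omega^2}\quad(1\le k\le n),$$
and $\tau_0=0$. Divide each *stage* $[\tau_{k-1},\tau_k]$ into $\lceil M^2/\varepsilon^2\rceil$ equal steps. The sampler has two parts.

1. From $\hat Y_0=0$, and with fresh noise at each step, iterate
$$\hat Y_{t+h}=\hat Y_t+\Lambda\,\hat m_t(\hat Y_t)+\Lambda^{1/2}\xi,\qquad\Lambda=\operatorname{diag}\big(\lambda_j(t+h)-\lambda_j(t)\big).$$
2. With $U_k=\hat m_{\tau_k}(\hat Y_{\tau_k})$ and $\Delta_k=U_k-U_{k-1}$, return
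$$S=\sum_{k=1}^n\operatorname{clip}_{b_k}(\Delta_k),$$
where $\operatorname{clip}_b$ is the projection onto the centred ball of radius $b$.

The radii are any numbers satisfying
$$q_k(9a_k^2)\le b_k\le q_k(4a_k^2),\qquad q_k(p)=\inf\{b\ge0:\hat P(\|\Delta_k\|>b)\le p\}, \tag{2}$$
where $\hat P$ is the law of $\hat Y$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\hat m$ be $\varepsilon$-accurate for $\mu$. Then the law $\hat\mu$ of $S$ satisfies*
$$W_1(\hat\mu,\mu)\le90\Big(\varepsilon+\int_0^1\rho_\mu(u^2/\omega^2)\,du\Big).$$

For white noise, Assumption 3.1 holds with $K=H$ and $\omega=\varepsilon$. Moreover $\rho_\mu(t)^2\le N/t+\sum_{j>N}\mathbb EX_j^2$ for every $N$, so $\rho_\mu(t)\to0$. Dominated convergence gives the following.

**Corollary 3.3.** *With white noise, $W_1(\hat\mu,\mu)\to0$ as $\varepsilon\to0$ for every $\mu$ with finite second moment, uniformly over $\varepsilon$-accurate denoisers.*

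*Remark 3.4.* The white noise sampler needs only $\varepsilon$ and $M$, so it adapts to the regularity of $\mu$. The radii are determined by $\hat m$, and the slack in (2) allows them to be estimated once from a pilot simulation. After this calibration, a sample costs $O(M^2\varepsilon^{-2}\log(2M/\varepsilon))$ evaluations of the denoiser.

## 4. Lower Bounds for All Noising Processes

If one denoiser is $\varepsilon$-accurate for two measures $\mu,\mu'$ on $K$, the triangle inequality gives
$$\mathcal E_{\mathcal Q}(K,\varepsilon)\ge\tfrac12W_1(\mu,\mu'). \tag{3}$$
The next proposition supplies such pairs. A set is *$r$-separated* if its pairwise distances are at least $r$.

**Proposition 4.1.** *Let $L\ge6$ be an integer, and let $A\subset H$ be a finite $r$-separated set of diameter at most $4r$ with $|A|\ge4^{L+2}$. For every noising process there are probability measures $\mu,\mu'$ on $A$ with $W_1(\mu,\mu')\ge r/4$ and a denoiser that is $(22r/\sqrt L)$-accurate for both.*

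Local packings of this kind also govern $\mathcal R$, which leads to the main lower bound.

**Theorem 4.2.** *For every compact convex $K\subset H$, every noising process $\mathcal Q$ and every $\varepsilon>0$,*
$$\mathcal E_{\mathcal Q}(K,\varepsilon)\ge\mathcal R(K,\varepsilon)/6000 .$$

**Corollary 4.3.** *Let $K$ be compact and convex with diameter $D\ge\varepsilon$. With universal constants,*
$$\mathcal R(K,\varepsilon)\lesssim\inf_{\mathcal Q}\mathcal E_{\mathcal Q}(K,\varepsilon)\le\mathcal E_{\rm white}(K,\varepsilon)\lesssim\int_0^1\mathcal R(K,\varepsilon/u)\,du\le\mathcal R(K,\varepsilon)\log\frac{eD}{\mathcal R(K,\varepsilon)} .$$

*Remark 4.4.* The logarithm disappears whenever $\mathcal R(K,\sigma)\asymp\min(1,\sigma^\theta)$ with $\theta<1$, as is typical of nonparametric classes. For the unit ball of $\mathbb R^d$, one has $\mathcal R\asymp\min(1,\varepsilon\sqrt d)$. A bound on the diameter alone therefore yields no non-trivial dimension-free guarantee, whichever corruption is used.

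## 5. Choice of the Noise Covariance

We now specialise to the Sobolev balls
$$K_s=\Big\{x:\sum_jj^{2s}x_j^2\le1\Big\},\qquad s>0 .$$
From here on, $\varepsilon$ is sufficiently small, and constants may depend on $s$ and on the covariance. It is classical that $\mathcal R(K_s,\sigma)\asymp\min(1,\sigma^{2s/(2s+1)})$ (Pinsker, 1980). Corollary 4.3 thus gives an exact rate.

**Corollary 5.1.** $\ \inf_{\mathcal Q}\mathcal E_{\mathcal Q}(K_s,\varepsilon)\asymp\mathcal E_{\rm white}(K_s,\varepsilon)\asymp\varepsilon^{2s/(2s+1)}$.

### 5.1. Ornstein–Uhlenbeck noising

The standard infinite-dimensional model is $dX_\tau=-\frac12X_\tau\,d\tau+C^{1/2}dW_\tau$, with $W$ a cylindrical Wiener process. With $t=1/(e^\tau-1)$, it amounts to observing $X+t^{-1/2}C^{1/2}\xi$. Write $\mathcal E_C$ for its minimax error, and $\|x\|_C=\|C^{-1/2}x\|\in[0,\infty]$ for the Cameron–Martin norm. The process is $H$-valued exactly when $C$ is trace-class.

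**Theorem 5.2.** *For every trace-class covariance $C$,*
$$\mathcal E_C(K_s,\varepsilon)\gtrsim\frac{\varepsilon^{(1-1/(2s))_+}}{\log(1/\varepsilon)} .$$

Since $(1-\frac1{2s})_+<\frac{2s}{2s+1}$, every such model is polynomially suboptimal. For $s\le1/2$, none has a polynomial rate at all. For power laws, the exponent can be found exactly.

**Theorem 5.3.** *Let $C=\operatorname{diag}(j^{-2\alpha})$ with $\alpha\in\mathbb R$. If $\alpha\le s$, then $\mathcal E_C(K_s,\varepsilon)$ equals $\varepsilon^{\theta(\alpha)}$ up to powers of $\log(1/\varepsilon)$, where*
$$\theta(\alpha)=\begin{cases}\dfrac{2s}{2s+1-2\alpha},&\alpha\le0,\\[2mm]\dfrac{2(s-\alpha)}{2(s-\alpha)+1},&0\le\alpha\le\frac12,\\[2mm]1-\dfrac\alpha s,&\alpha\ge\frac12 .\end{cases}$$
*If $\alpha>s$, then $\mathcal E_C(K_s,\varepsilon)=1$, even for $\varepsilon=0$.*

The exponent is maximal only at $\alpha=0$. The value $1$ is the error of a sampler that ignores the denoiser and returns $0$.

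### 5.2. An optimal $H$-valued process

Optimality is compatible with keeping the noised data in $H$, provided the drift is unbounded. Consider
$$dX_\tau=-\tfrac12C^{-1}X_\tau\,d\tau+dW_\tau,\qquad C=\operatorname{diag}(c_j),\quad\sum_jc_j<\infty. \tag{4}$$
This process was mentioned by Pidstrigach et al. (2024). It is the case $\gamma=1$ of the VP-SPDE of Pieper-Sethmacher & Paulin (2026).

**Proposition 5.4.** *If $c_j\gtrsim j^{-(2s+1)}$, the sampler of Section 3 applied to (4) has error $O(\varepsilon^{2s/(2s+1)})$ on $K_s$. In particular, $c_j=1/(j\log^2(j+1))$ is optimal for all $s>0$ at once.*

### 5.3. The $2$-Wasserstein distance

Earlier bounds on $H$ are stated in $W_2$. Let $\mathcal E^{(2)}_{\mathcal Q}$ be the minimax error in that distance. White noise again has the optimal exponent.

**Proposition 5.5.** *Let $\theta_2=\min\{\frac12,\frac{2s}{2s+1}\}$. Then*
$$\varepsilon^{\theta_2}\lesssim\inf_{\mathcal Q}\mathcal E^{(2)}_{\mathcal Q}(K_s,\varepsilon)\le\mathcal E^{(2)}_{\rm white}(K_s,\varepsilon)\lesssim\varepsilon^{\theta_2}\log^{3/2}(1/\varepsilon).$$

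## 6. Conclusion

We have shown that an $\varepsilon$-accurate denoiser determines its target to the precision with which white noise of level $\varepsilon$ determines a signal. No regularity of the score is needed to reach this precision, and no other corruption can exceed it. Ornstein–Uhlenbeck models with trace-class noise fall short by a power of $\varepsilon$, while an unbounded drift recovers the optimal rate inside $H$.

Logarithmic gaps remain in Corollary 4.3 for general $K$, in Theorem 5.3 and in Proposition 5.5. The comparison between noising processes is made at equal excess loss in the norm of $H$, and it does not address how hard that loss is to achieve. Stronger hypotheses, such as accuracy that improves as the noise decreases or access to more than conditional means, may give different rates.

## Impact Statement

This work is theoretical. It may help practitioners judge what a small training loss certifies about generated samples.

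## References

- Azangulov, I., Deligiannidis, G., and Rousseau, J. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv preprint, 2024.
- Bansal, A., et al. Cold diffusion: Inverting arbitrary image transforms without noise. *NeurIPS*, 2023.
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- Biroli, G., Bonnaire, T., De Bortoli, V., and Mézard, M. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. Sampling is as easy as learning the score. *ICLR*, 2023.
- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Hagemann, P., Mildenberger, S., Ruthotto, L., Steidl, G., and Yang, N. T. Multilevel diffusion. *SIAM J. Math. Data Sci.*, 2025.
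- Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Kerrigan, G., Ley, J., and Smyth, P. Diffusion generative models in infinite dimensions. *AISTATS*, 2023.
- Kwon, D., Fan, Y., and Lee, K. Score-based generative modeling secretly minimizes the Wasserstein distance. *NeurIPS*, 2022.
- Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- Lim, J. H., et al. Score-based diffusion models in function space. *JMLR*, 2025.
- Liu, P., Li, Z. M., and Cheng, X. Variational trajectory optimization of anisotropic diffusion schedules. arXiv:2602.19512, 2026.
- Lugosi, G. and Mendelson, S. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
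- Montanari, A. Sampling, diffusions, and stochastic localization. arXiv preprint, 2023.
- Neykov, M. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.
- Oko, K., Akiyama, S., and Suzuki, T. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- Pang, T., Shen, Z., and Zhang, R. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103, 2026.
- Pidstrigach, J., Marzouk, Y., Reich, S., and Wang, S. Infinite-dimensional diffusion models. *JMLR*, 2024.
- Pieper-Sethmacher, T. and Paulin, D. Infinite-dimensional generative diffusions via Doob's h-transform. *ICML*, 2026.
- Pinsker, M. S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- Reeves, G. and Pfister, H. D. Information-theoretic proofs for diffusion sampling. arXiv preprint, 2025.
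- Song, Y., et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Sun, Q., Poor, H. V., and Zhang, W. A Gaussian perspective for distributional discrepancy in generative diffusion models. arXiv:2601.13602, 2026.
- Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A. Related Work

### A.1. Upper bounds

The closest results on Hilbert spaces are the Lipschitz-based bounds cited in the introduction. Kwon et al. (2022) give a bound of the same type in $\mathbb R^d$.

The first part of our sampler is the stochastic localisation scheme described by Montanari (2023). Lemma B.1 adapts the usual Kullback–Leibler analysis (Chen et al., 2023; Benton et al., 2024), of which Reeves & Pfister (2025) give a dimension-free discrete version.

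Weighting the error on each dyadic time interval by the distance still to be travelled is an idea of Oko et al. (2023), developed for manifolds by Azangulov et al. (2024). Here that distance is the posterior spread of an arbitrary measure on $H$, and clipping imposes it on the learned process. Truncation at quantiles is familiar from robust estimation (Lugosi & Mendelson, 2021).

### A.2. Lower bounds and noise design

Xun & Price (2026) bound from below the number of score queries needed under isotropic Gaussian noise. Our bounds allow unlimited queries and concern the attainable error. Sun et al. (2026), Liu et al. (2026) and Pang et al. (2026) optimise anisotropic Gaussian schedules in finite dimensions.

Proposition 4.1 builds on soft covering by random codebooks (Wyner, 1975; Han & Verdú, 1993). The transition at which one codeword takes over the posterior is the collapse studied by Biroli et al. (2024). The link between local packings and estimation risk is due to Le Cam (1973) and Birgé (1983), with the exact convex case in Neykov (2023). Lemma C.1 reproves the direction we need. Lemma D.1 uses the classical device of priors with matching moments.

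## B. Proofs for Section 3

Let $P$ be the law of the true observations (1) on the grid, extended to carry $X$. Let $P_k$ and $\hat P_k$ be the laws of the true and simulated paths up to $\tau_k$. We regard $U_k$, $\Delta_k$ and $S$ as functions of the path, so they are defined under both laws.

**Lemma B.1.** $\ \mathrm{KL}(P_k\,\|\,\hat P_k)\le a_k^2$.

*Proof.* Condition on the path up to a grid point $t$, and ignore the coordinates in which $\Lambda$ vanishes. Subtract $\Lambda\hat m_t$ from the next increment and multiply by $\Lambda^{-1/2}$. The result is $\xi$ under $\hat P$. Under $P$ it is $G=V+\xi$, where $V=\Lambda^{1/2}(X-\hat m_t)$ and $X$ follows its posterior.

The density $f$ of the first $N$ coordinates of $G$, relative to the standard Gaussian $\gamma$, satisfies $\nabla\log f=\mathbb E[V_{\le N}\mid G_{\le N}]$. The inequality of Gross (1975) states that
$$\mathrm{KL}(f\gamma\,\|\,\gamma)\le\tfrac12\int|\nabla\log f|^2f\,d\gamma .$$
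Applying Jensen's inequality and letting $N\to\infty$ bounds the conditional divergence by $\frac12\mathbb E\|\mathbb E[V\mid G]\|^2$. With $\eta_t=m_{t+h}-\hat m_t$, the chain rule gives
$$\mathrm{KL}(P_k\,\|\,\hat P_k)\le\frac12\sum_{\text{steps}}h\,\mathbb E\sum_jw_j\eta_{t,j}^2\le\frac{\omega^2}2\sum_{\text{steps}}h\Big(1+\frac{\mathbb E\|\eta_t\|^2}{\varepsilon^2}\Big).$$
The last step applies Assumption 3.1 to $\eta_t/\max(1,\|\eta_t\|/\varepsilon)$, which lies in $K-K$ by convexity.

By the martingale property,
$$\mathbb E\|\eta_t\|^2\le\varepsilon^2+\mathbb E\|m_{t+h}\|^2-\mathbb E\|m_t\|^2\quad(t>0),\qquad\mathbb E\|\eta_0\|^2=\mathbb E\|m_h\|^2 .$$
On a stage of length $T$ we have $h\le T\varepsilon^2/M^2$. Telescoping over that stage gives $\sum h\,\mathbb E\|\eta_t\|^2\le T\varepsilon^2+hM^2\le2T\varepsilon^2$. The divergence is therefore at most $\frac32\omega^2\tau_k\le a_k^2$. ∎

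**Lemma B.2.** *If $\mathbb E_P\|X-U_k\|^2\le r_k^2$ for $0\le k\le n$, then*
$$W_1(\hat\mu,\mu)\le r_n+7\sum_{k=1}^na_k(r_{k-1}+r_k).$$

*Proof.* Put $d_k=r_{k-1}+r_k$, so that $\mathbb E_P\|\Delta_k\|^2\le d_k^2$. Let $p,\hat p$ be densities of $P_k,\hat P_k$. Lemma B.1 implies $\int(\sqrt{\hat p}-\sqrt p)^2\le a_k^2$. Hence every event $E$ determined by time $\tau_k$ satisfies
$$\big|\hat P(E)^{1/2}-P(E)^{1/2}\big|\le a_k .$$

Chebyshev's inequality gives $P(\|\Delta_k\|>d_k/a_k)\le a_k^2$, so this event has $\hat P$-probability at most $4a_k^2$. By (2), $b_k\le d_k/a_k$.

Also by (2), $\hat P(\|\Delta_k\|>b_k)\le9a_k^2$, so $P(\|\Delta_k\|>b_k)\le16a_k^2$. The Cauchy–Schwarz inequality yields
$$\mathbb E_P\|S-X\|\le r_n+\sum_k\mathbb E_P(\|\Delta_k\|-b_k)_+\le r_n+4\sum_ka_kd_k. \tag{5}$$

Let $\varphi$ be $1$-Lipschitz, let $S_k$ be the partial sums of $S$, and set $\psi_k=\varphi(S_k)-\varphi(S_{k-1})$. Then $\psi_k$ is determined by time $\tau_k$, and $|\psi_k|\le\min(b_k,\|\Delta_k\|)$. The identity
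$$\hat p-p=2\sqrt p\,(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$$
gives
$$|\mathbb E_{\hat P}\psi_k-\mathbb E_P\psi_k|\le2a_kd_k+b_ka_k^2\le3a_kd_k .$$
Sum over $k$, add (5), and apply Kantorovich duality. ∎

*Proof (of Theorem 3.2).* Apply Lemma B.2 with $r_0=M$ and $r_k=\varepsilon+\rho_\mu(\tau_k)$. Since $a_1M\le\varepsilon$, $a_{k+1}=\sqrt2a_k$ and $a_n=1$,
$$W_1(\hat\mu,\mu)\le7\varepsilon+18\sum_{k=1}^na_k\big(\varepsilon+\rho_\mu(\tau_k)\big).$$
We have $\sum_ka_k\le3.5$. The intervals $(a_k/2,a_k/\sqrt2)\subset(0,1)$ are disjoint and have length at least $a_k/5$. On the $k$th one, $\rho_\mu(u^2/\omega^2)\ge\rho_\mu(\tau_k)$. Thus $\sum_ka_k\rho_\mu(\tau_k)\le5\int_0^1\rho_\mu(u^2/\omega^2)\,du$, and the claim follows. ∎

## C. Proofs for Section 4

*Proof (of Proposition 4.1).* Put $D=4r$ and let $\pi$ be uniform on $A$. Draw independent codewords $X_{l,i}\sim\pi$ for $L<l\le2L$ and $1\le i\le2^l$. Set
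$$\nu=\frac1L\sum_l2^{-l}\sum_i\delta_{X_{l,i}},\qquad\mu=\frac{\pi+\nu}2 .$$
Let $(\nu',\mu')$ be an independent copy. The common denoiser will be the exact denoiser $\bar m$ of $\bar\mu=(\mu+\mu')/2$. Below, $\mathbf E$ denotes expectation over the codebooks.

*Step 1: the measures are far apart.* There are fewer than $2^{2L+1}$ codewords, so $\mathbf E\,\nu'(\operatorname{supp}\nu)\le1/8$. With probability at least $3/4$, therefore, $\nu'(\operatorname{supp}\nu)\le1/2$. The test function $\operatorname{dist}(\cdot,\operatorname{supp}\nu)$ then gives $W_1(\mu,\mu')\ge r/4$.

*Step 2: one noise level.* Fix $t$. Let $p=\pi Q_t$ and $g_x=dQ_t(x,\cdot)/dp$, chosen so that $\sum_x\pi(x)g_x(y)=1$ for all $y$. Fix $y$ and put $v_{l,i}=g_{X_{l,i}}(y)/(2L\,2^l)$. The density of $\mu Q_t$ and the denoiser of $\mu$ at $y$ are
$$Z=\frac12+\sum v_{l,i},\qquad m=\frac1Z\Big(\frac{m^\pi}2+\sum v_{l,i}X_{l,i}\Big),$$
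where $m^\pi$ is the denoiser of $\pi$. Note that $\mathbf EZ=1$.

For every number $g\ge0$, summing geometric series gives
$$\sum_l2^l\,\mathbf 1\Big\{\frac g{2L\,2^l}>1\Big\}\le\frac gL,\qquad\sum_l2^l\Big(\frac g{2L\,2^l}\Big)^2\mathbf 1\Big\{\frac g{2L\,2^l}\le1\Big\}\le\frac gL .$$
Take $g=g_x(y)$ and average over $x\sim\pi$. With $v^\circ=v\mathbf 1\{v\le1\}$, we obtain
$$\mathbf P(\text{some }v_{l,i}>1)\le\frac1L,\qquad\sum\mathbf E(v^\circ_{l,i})^2\le\frac1L. \tag{6}$$

Let $c=c(y)$ be the deterministic point for which
$$F=\tfrac12(m^\pi-c)+\sum v^\circ_{l,i}(X_{l,i}-c)$$
has mean zero. It lies in the convex hull of $A$. By independence and (6), $\mathbf E\|F\|^2\le D^2/L$. If no $v_{l,i}$ exceeds $1$, then $m-c=F/Z$ with $Z\ge1/2$. In any case, $\|m-c\|\le D$. Hence
$$\mathbf E\|m-c\|^2\le5D^2/L .$$

Define $Z',m'$ from $\mu'$ in the same way, so that $\bar m=(Zm+Z'm')/(Z+Z')$. The sum of the squared errors of $\bar m$ for $\mu$ and for $\mu'$ is
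$$\Gamma_t=\int\frac{ZZ'}{Z+Z'}\|m-m'\|^2dp\le2\int\big(Z'\|m-c\|^2+Z\|m'-c\|^2\big)\,dp .$$
Since $Z'$ is independent of $m$, and $Z$ of $m'$, we get $\mathbf E\Gamma_t\le20D^2/L$.

*Step 3: all noise levels.* The identity in Definition 2.1 shows that
$$\Gamma_t=2\rho_{\bar\mu}(t)^2-\rho_\mu(t)^2-\rho_{\mu'}(t)^2 .$$
Let $f_t$ be any of the three squared risks on the right. It lies in $[0,D^2]$ and is non-increasing in $t$. It is the infimum, over estimators with values in the convex hull of $A$, of prior averages of numbers in $[0,D^2]$. Changing one codeword at level $l$ thus changes it by at most $D^22^{-l}/L$.

By the Efron–Stein inequality, any function with these bounded differences has variance at most $2^{-L}D^4/L^2$. It therefore deviates from its mean by more than $D^2/L$ with probability at most $2^{-L}$.

Partition the noise levels into at most $L+1$ classes according to $\lfloor L\,\mathbf Ef_t/D^2\rfloor$. On each class, $\sup f_t$ and $\inf f_t$ have the same bounded differences. They are monotone limits along deterministic sequences of levels, so their means are $\sup\mathbf Ef_t$ and $\inf\mathbf Ef_t$.

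Apply the deviation bound to the suprema for $\bar\mu$ and to the infima for $\mu$ and $\mu'$. Except with probability $3(L+1)2^{-L}<1/2$,
$$\Gamma_t\le\mathbf E\Gamma_t+8D^2/L\le448r^2/L\qquad\text{for all }t .$$
Some pair of codebooks satisfies both this bound and that of Step 1. Since $448<22^2$, the proof is complete. ∎

Let $\Pi(r)$ be the largest size of an $r$-separated subset of $K$ with diameter at most $4r$. Shrinking such a set towards one of its points keeps it in the convex set $K$, so $\Pi$ is non-increasing.

**Lemma C.1.** *If $\kappa:=r^2/(32\varepsilon^2)\ge\max\{1,\log\Pi(r)\}$, then $\mathcal R(K,\varepsilon)\le3r$.*

*Proof.* A subset of $K$ of diameter at most $4r'$ is covered by $\Pi(r')$ sets of diameter at most $2r'$, namely the balls around a maximal $r'$-separated subset. By induction on $j\ge1$, an $r$-separated subset of $K$ of diameter at most $2^{j+1}r$ has at most $\Pi(r)^j$ points.

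Let $\hat x$ maximise the likelihood over a maximal $r$-separated subset of $K$. This subset contains a point $x_0$ within $r$ of the true signal $x$. A point $z$ has likelihood at least that of $x_0$ only if
$$2\varepsilon\langle z-x_0,\xi\rangle\ge\|z-x\|^2-\|x_0-x\|^2 .$$
If $\|z-x\|\ge2^jr$ with $j\ge1$, the right side is at least $2^{j-1}r\|z-x_0\|$, so this has probability at most $\exp(-4^j\kappa)$. At most $\Pi(r)^{j+1}$ candidates lie within $2^{j+1}r$ of $x$. Hence
$$\mathbb E\|\hat x-x\|^2\le4r^2+\sum_{j\ge1}4^{j+1}r^2e^{-(4^j-j-1)}\le9r^2 .\qquad∎$$

*Proof (of Theorem 4.2).* Put $r=\mathcal R(K,\varepsilon)/4$.

Suppose first that $r<40\varepsilon$. Take Dirac masses at two points of $K$ at distance $\min(\varepsilon,\operatorname{diam}K)$. A constant denoiser is $\varepsilon$-accurate for both. Since $\mathcal R\le\operatorname{diam}K$, inequality (3) gives $\mathcal E_{\mathcal Q}\ge\mathcal R/320$.

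Otherwise, Lemma C.1 forces $\log\Pi(r)>r^2/(32\varepsilon^2)\ge50$. Then $L=\lfloor\log_4\Pi(r)\rfloor-2$ satisfies $L\ge r^2/(64\varepsilon^2)\ge6$. Shrink a set attaining $\Pi(r)$ by the factor $176$ and apply Proposition 4.1. The resulting accuracy is $r/(8\sqrt L)\le\varepsilon$, and (3) gives $\mathcal E_{\mathcal Q}\ge r/(8\cdot176)\ge\mathcal R/6000$. ∎

*Proof (of Corollary 4.3).* The first inequality is Theorem 4.2. For the upper bound, translate $K$ so that $0\in K$, and apply Theorem 3.2 with $M=D$ and $\omega=\varepsilon$. A Bayes risk is at most the minimax risk, so $\rho_\mu(u^2/\varepsilon^2)\le\mathcal R(K,\varepsilon/u)$. The term $\varepsilon$ is absorbed, because testing between two points at distance $\varepsilon$ shows that $\mathcal R(K,\varepsilon/u)\gtrsim\varepsilon$.

Finally, $uK\subset K$ gives
$$\mathcal R(K,\varepsilon/u)=\mathcal R(uK,\varepsilon)/u\le\mathcal R(K,\varepsilon)/u .$$
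Integrating $\min\{D,\mathcal R(K,\varepsilon)/u\}$ over $(0,1)$ proves the last inequality. ∎

## D. Proofs for Section 5

Write $\ell=\log(1/\varepsilon)\ge1$, and let $\pi$ be uniform on $\{\pm1\}^N$. The lower bounds in Theorems 5.2 and 5.3 rest on the following lemma. In it, a small vector $z$ becomes visible before a larger difference between two measures does.

**Lemma D.1.** *There is a universal $c>0$ with the following property. Let $N\ge100\ell$, and let $\nu$ be a law on $\{\pm1\}^N$ under which any $k=\lfloor N/100\rfloor$ coordinates are independent and uniform. Let $T:\mathbb R^N\to H$ be linear with $T\{\pm1\}^N\subset\frac12K_s$. Let $z\in\frac12K_s$ satisfy $\|z\|\le\varepsilon/2$ and $0<\|z\|_C<\infty$. Suppose that for all $v\in\mathbb R^N$,*
$$\|Tv\|_C\le c\,\ell^{-1/2}\|z\|_C\,|v|,\qquad\langle z,Tv\rangle_C=0 .$$
*Then $\mathcal E_C(K_s,\varepsilon)\ge\frac14\big(W_1(T_\#\pi,T_\#\nu)-\varepsilon\big)$.*

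*Proof.* Let $\mu_0=T_\#\pi$, and let $\mu_1$ be $T_\#\frac{\pi+\nu}2$ translated by $z$. Both are carried by $K_s$, and
$$W_1(\mu_0,\mu_1)\ge\tfrac12\big(W_1(T_\#\pi,T_\#\nu)-\varepsilon\big).$$
By (3), it suffices to find a common denoiser.

By the Cameron–Martin theorem, the observation reduces to its components along $z$ and along the range of $T$. These carry independent noise, isotropic with variance $1/t$ in the norm $\|\cdot\|_C$. Let $m^0,m^1$ be the exact denoisers, and put $t_0=32\ell/\|z\|_C^2$.

For $t>t_0$, decide between the two measures by the midpoint test along $z$, and return the corresponding $m^i$. The test errs with probability at most $\exp(-t\|z\|_C^2/8)\le\varepsilon^4$. The squared error is thus at most $4\varepsilon^4\le\varepsilon^2$.

For $t\le t_0$, return $m^0$. Let $f\ge1/2$ be the density of $(\pi+\nu)/2$ relative to $\pi$. With $\zeta\sim\pi$ and $O$ the noisy observation of $T\zeta$, set
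$$Z=\mathbb E[f(\zeta)\mid O],\qquad V=\mathbb E[f(\zeta)T\zeta\mid O].$$
Then $m^1=z+V/Z$. As $Z\ge1/2$ and $\|m^0\|\le1$, the squared error for $\mu_1$ is at most
$$2\|z\|^2+2\,\mathbb E\frac{\|V-Zm^0\|^2}Z\le\frac{\varepsilon^2}2+8\,\mathbb E\|V-m^0\|^2+8\,\mathbb E(Z-1)^2. \tag{7}$$

Put $\beta=\sqrt{32}\,c\le1$ and $G=\beta\zeta+\xi\in\mathbb R^N$. The hypothesis gives $t\|Tv\|_C^2\le\beta^2|v|^2$, so $O$ can be generated by adding independent Gaussian noise to $TG/\beta$. Conditioning on $G$ instead of $O$ can thus only increase the last two terms of (7). These are the squared $L^2$ norms of the conditional expectations of $(f-1)T\zeta$ and of $f-1$.

Both functions have squared $L^2(\pi)$ norm at most $2^N$, and Fourier–Walsh expansions supported on degrees at least $k$. Conditioning on $G$ maps the characters $\prod_{i\in I}\zeta_i$ to the orthogonal functions $\prod_{i\in I}\tanh(\beta G_i)$, and $\mathbb E\tanh^2(\beta G_i)\le2\beta^2$. Each of the two expectations is therefore at most $2^N(2\beta^2)^k$. Since $k\ge N/200$, this is at most $e^{-N}$ for small $c$. So (7) is at most $\varepsilon^2/2+16e^{-N}\le\varepsilon^2$. ∎

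We use two choices of $(T,\nu)$, for a vector $z$ as in the lemma.

*Choice (a): parity on a line.* Suppose that $\|e_1\|_C<\infty$ and $\langle z,e_1\rangle_C=0$. Let $N=\lceil100\ell\rceil$, let $\nu$ be uniform on $\{\prod_i\zeta_i=1\}$, and let $Tv=a(\sum_iv_i)e_1$. The hypotheses hold with $a\asymp\min(1,\|z\|_C)/\ell$. Half of the mass of $T_\#\pi$ is at distance $2a$ from the support of $T_\#\nu$. Hence, for some $c'>0$,
$$\mathcal E_C(K_s,\varepsilon)\ge c'\min(1,\|z\|_C)/\ell-\varepsilon. \tag{8}$$

*Choice (b): a code on a block of frequencies.* Let $Tv=a\sum_iv_ie_{N+i}$. By the Gilbert–Varshamov bound, there is a binary linear code of length $N$ with minimum distance greater than $k$ and codimension at most $1+Nh_2(1/100)$, where $h_2$ is the binary entropy. The uniform law $\nu$ on its dual is $k$-wise independent (MacWilliams & Sloane, 1977), and has at most $2e^{N/16}$ atoms.

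By Hoeffding's inequality, a uniform point is within Hamming distance $N/4$ of a given atom with probability at most $e^{-N/8}$. With probability at least $1/2$, it is further than this from every atom. Therefore
$$W_1(T_\#\pi,T_\#\nu)\ge a\sqrt N/2. \tag{9}$$

**Lemma D.2.** *If $\|x\|_C=\infty$ for some $x\in K_s$, then $\mathcal E_C(K_s,\varepsilon)=1$ for all $\varepsilon\ge0$.*

*Proof.* Convex combinations show that such points $x$ are dense in $K_s$. For each of them and each $t$, the observations of $x$ and of $-x$ have mutually singular laws, by the Cameron–Martin theorem. One denoiser is then exact for both $\delta_x$ and $\delta_{-x}$, and (3) gives $\mathcal E_C\ge\|x\|$. The supremum of $\|x\|$ is $1$. Conversely, returning $0$ has error at most $1$. ∎

*Proof (of Theorem 5.2).* By Lemma D.2, we may assume that $\|\cdot\|_C$ is finite on $K_s$. Let $J=\lceil\varepsilon^{-1/s}\rceil$. The vectors in $\operatorname{span}(e_{J+1},\dots,e_{2J})$ that are $C$-orthogonal to $e_1$ form a space of dimension at least $J-1$. It contains a vector $z$ with
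$$\|z\|=\tfrac12(2J)^{-s},\qquad\langle Cz,z\rangle\le\frac{\operatorname{tr}C}{J-1}\|z\|^2 .$$
Then $z\in\frac12K_s$ and $\|z\|\le\varepsilon/2$. From $\|z\|^2\le\|C^{1/2}z\|\,\|z\|_C$ we get $\|z\|_C\gtrsim J^{1/2-s}\asymp\varepsilon^{1-1/(2s)}$. Now apply (8). ∎

*Proof (of Theorem 5.3).* Here $\|x\|_C^2=\sum_jj^{2\alpha}x_j^2$. The case $\alpha>s$ is Lemma D.2, so let $\alpha\le s$.

*Upper bound.* The process is (1) with $\lambda_j(t)=tj^{2\alpha}$. Assumption 3.1 holds with $K=K_s$, $M=1$ and $w_j=j^{2\alpha}$. For $\alpha\le0$ we may take $\omega=\varepsilon$. For $\alpha>0$, Hölder's inequality allows $\omega=2\varepsilon^{1-\alpha/s}$.

Estimating the first $N$ coordinates by their observations and the others by zero gives
$$\rho_\mu(t)^2\le\min_{N\ge0}\Big(t^{-1}\sum_{j\le N}j^{-2\alpha}+(N+1)^{-2s}\Big).$$
For $\alpha<1/2$, this implies $\rho_\mu(t)\lesssim t^{-s/(2s+1-2\alpha)}$, with exponent less than $1/2$ in absolute value. Theorem 3.2 then gives the bound $O(\omega^{2s/(2s+1-2\alpha)})$. For $\alpha\ge1/2$, it implies $\rho_\mu(t)^2\lesssim\min\{1,t^{-1}\log(e+t)\}$, and the bound is $O(\omega\ell^{3/2})$. In both cases the power of $\varepsilon$ is $\theta(\alpha)$.

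*Lower bound.* For $\alpha\le0$, take $z=\varepsilon e_1/2$. For $\alpha>0$, take $z=J^{-s}e_J/2$ with $J=\lceil\varepsilon^{-1/s}\rceil$. In both cases $\|z\|_C\asymp\omega$. If $\alpha\ge1/2$ or $\alpha=s$, the claim follows from (8).

Otherwise, use choice (b) with
$$N=\big\lceil\omega^{-2/(2s+1-2\alpha)}\big\rceil,\qquad a=c''N^{-s-1/2}\ell^{-1/2},$$
where $c''$ is a small constant. Then $N\ge100\ell$ and $T\{\pm1\}^N\subset\frac12K_s$. The norm condition holds because $aN^\alpha\le c''\omega\ell^{-1/2}$. Orthogonality holds because $z$ is supported outside the block $(N,2N]$: for $\alpha>0$ we have $N=o(J)$.

By (9), the Wasserstein distance in Lemma D.1 is at least of order $N^{-s}\ell^{-1/2}\asymp\varepsilon^{\theta(\alpha)}\ell^{-1/2}$. This dominates the subtracted $\varepsilon$, since $\theta(\alpha)<1$. ∎

*Proof (of Proposition 5.4).* At time $\tau$, the $j$th coordinate of (4) is $e^{-\tau/(2c_j)}X_j$ plus Gaussian noise of variance $c_j(1-e^{-\tau/c_j})$. With $t=1/\tau$ and $v=1/(c_jt)$, this is equivalent to (1) with
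$$\lambda_j(t)=\frac{tv}{e^v-1},\qquad\lambda_j'(t)=\Big(\frac{v/2}{\sinh(v/2)}\Big)^2\le1 .$$
So Assumption 3.1 holds with $K=H$ and $\omega=\varepsilon$. For $j\le t^{1/(2s+1)}$ we have $v\lesssim1$, and hence $\lambda_j(t)\gtrsim t$. Estimating only these coordinates gives $\rho_\mu(t)\lesssim t^{-s/(2s+1)}$. Now apply Theorem 3.2. ∎

*Proof (of Proposition 5.5).* Put $\theta=2s/(2s+1)$. The lower bound $\varepsilon^\theta$ follows from $W_2\ge W_1$.

For the lower bound $\varepsilon^{1/2}$, take the two measures on $\{\pm e_1\}$ with log-odds $0$ and $2\varepsilon$. For any channel, their denoisers have the form $\tanh(g(y))e_1$ and $\tanh(g(y)+\varepsilon)e_1$, which differ by at most $\varepsilon$. Their $W_2$ distance is of order $\varepsilon^{1/2}$, and (3) holds equally for $W_2$.

For the upper bound, run the white noise sampler with $M=1$, $\omega=\varepsilon$ and different radii. Let $\tilde X$ be the truncation estimator from the proof of Theorem 5.3 at time $\tau_k$. Jensen's inequality and Gaussian moment bounds give, for $p\ge2$,
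$$\|X-m_{\tau_k}\|_{L^p}\le2\|X-\tilde X\|_{L^p}\lesssim\sqrt p\,(\varepsilon/a_k)^\theta .$$
Taking $p\asymp\ell$, we find $R_k\asymp\sqrt\ell\,(\varepsilon/a_k)^\theta$ with $P(\|X-m_{\tau_k}\|>R_k)\le\varepsilon^2/4$. Set $R_0=1$. Since $\|X-m_{\tau_k}\|\le2$, each variable $(\|X-U_k\|-R_k)_+$ has $L^2(P)$ norm at most $2\varepsilon$. With $b_k=R_{k-1}+R_k$, it follows that
$$\|S-X\|_{L^2(P)}\le R_n+(4n+2)\varepsilon .$$

Couple $P$ and $\hat P$ stage by stage, using a maximal coupling of the conditional laws as long as the paths agree. By Pinsker's inequality, the chain rule and Lemma B.1, they first disagree in stage $i$ with probability at most $a_i$. They therefore disagree by time $\tau_k$ with probability at most $4a_k$. The $L^2$ distance between the two outputs is then at most
$$\sum_k4b_k\sqrt{a_k}\lesssim\sqrt\ell\,\sum_k(\varepsilon/a_k)^\theta\sqrt{a_k}\lesssim\ell^{3/2}\max\{\varepsilon^{1/2},\varepsilon^\theta\},$$
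because $\varepsilon\lesssim a_k\le1$ and $n\lesssim\ell$. Adding the last two displays completes the proof. ∎
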